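# The cost of k-anonymity and l-diversity against neighborhood attacks saturates in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract** A social network can be protected against neighborhood attacks by adding edges until every vertex shares its neighborhood, up to isomorphism, with $k-1$ others. We ask whether the cost must keep growing with $k$. For networks of maximum degree $\Delta$ and an adversary who knows only topology, it need not. Edges can always be added so that *all* neighborhoods become isomorphic, while degrees stay below $2^{O(\Delta^2)}$ and, in a connected network, no distance shrinks by a factor of more than $2^{O(\Delta^2)}$. These bounds do not depend on the size of the network. One such release is k-anonymous for every feasible $k$ and l-diverse for every feasible assignment of sensitive labels. An exponential bound is unavoidable: for large $\Delta$, some networks force both quantities to be $2^{\Omega(\Delta^{1/10})}$. For neighborhoods of radius $r$, both worst cases are $2^{\Delta^{\Theta(r)}}$, provided $\Delta\ge3$ and $\Delta^r$ is large. The lower bounds come from a network of maximum degree $O(\log^{10} l)$, built from groups of Heisenberg type, all of whose l-diverse anonymizations have average degree $\Omega(\sqrt l)$.

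**Keywords** Privacy · Social network · k-Anonymity · l-Diversity · Locally homogeneous graph

## 1 Introduction

Zhou and Pei [22] studied an adversary who knows the friends of a victim and the friendships among them. Their defense keeps every vertex and every edge, and adds edges until each neighborhood occurs at least $k$ times. In their experiments the cost rises with $k$, and their worst-case analysis ends at the complete graph. Does more privacy always cost more, or is there a fixed price at which a sparse network can hide every member among all the others?

### 1.1 Motivation example

Consider a star on $n$ vertices. To hide the center, $k-1$ leaves must be joined to everybody, which takes at least $(k-1)(n-k)$ edges. In the presence of a hub, the cost does grow with $k$.

Now consider a large disjoint union of *paws*, where a paw is a triangle with a pendant edge. Each person plays one of the four roles in a paw. Add further paws so that everybody also plays the other three roles, and place them so that they create no accidental triangles. Every neighborhood then consists of three disjoint edges and two isolated vertices. With three added edges per vertex, all $n$ people are indistinguishable.

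We study whether this can be done for every network of bounded degree, and at what price.

### 1.2 Challenges

The first difficulty is that a general network is not made of identical parts. Its neighborhoods overlap and occur in arbitrary proportions. An edge added for one vertex changes the neighborhoods of others, and no fake vertex is available to absorb a remainder.

The second difficulty is utility. Zhou and Pei evaluate a release by aggregate distance queries, which a few long edges can spoil. We therefore want every added edge to join vertices that were already close.

The third difficulty concerns lower bounds. There are $2^{\Theta(\Delta^2)}$ possible neighborhoods, but counting them proves nothing, because the single graph $K_\Delta$ contains them all as subgraphs. A lower bound must show that edges added to hide a pattern in one place expose it in another.

### 1.3 Contributions and organization

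Throughout, only edge additions are allowed and the adversary knows only topology. We prove the following.

1. Every network of maximum degree $\Delta$ can be extended so that all neighborhoods of radius $r$ are isomorphic. The degree, and for connected networks the distortion of distances, is $2^{O(r\Delta^{2r})}$ (Theorem 1).
2. For every $l\ge2$, there is a network of maximum degree $O(\log^{10}l)$ with feasible sensitive labels whose l-diverse anonymizations all have average degree at least $\sqrt l/16$ (Theorem 2).
3. For $\Delta\ge3$ and large $\Delta^r$, the degree and the distortion in item 1 are at least $2^{\Delta^{r/200}}$ in the worst case. For $r=1$ they are at least $2^{\Omega(\Delta^{1/10})}$ (Theorem 3).

Thus the cost saturates, at a level that is exponential in a power of the degree.

Sect. 2 defines the problem and Sect. 3 reviews related work. Sect. 4 gives the anonymization method. Sects. 5 and 6 prove the lower bounds, and Sect. 7 concludes.

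## 2 Problem definition

### 2.1 Preliminaries

Networks are finite simple graphs, and logarithms are binary. Let $G=(V,E)$ have $n$ vertices. The *$r$-ball* $B_r(G,v)$ is the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$. Two vertices have isomorphic neighborhoods in the sense of [22] exactly when their 1-balls are isomorphic as rooted graphs. Non-sensitive labels play no role, as in the adversary model of [22, Sect. 2.2].

An *anonymization* of $G$ is a graph $G'=(V,E')$ with $E\subseteq E'$. Its vertices fall into classes according to the isomorphism types of their 1-balls. It is *k-anonymous* if every class has at least $k$ members. Given sensitive labels, it is *l-diverse* if no label is carried by more than a $1/l$ fraction of any class. This is possible only if no label occurs more than $n/l$ times, and we call such a labeling *feasible*.

If $G$ is connected, the *stretch* of $G'$ is the largest distance in $G$ between the ends of an edge of $G'$. If the stretch is $t$, then
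$$\operatorname{dist}_G(u,v)/t\le \operatorname{dist}_{G'}(u,v)\le \operatorname{dist}_G(u,v)\qquad\text{for all }u,v.$$
The same bounds hold for the average distance from the members of one vertex set to the nearest member of another, which is the aggregate query evaluated in [22].

### 2.2 Complete anonymity in social networks

A graph is *$r$-homogeneous* if all its $r$-balls are isomorphic as rooted graphs. Such a graph is 1-homogeneous and hence regular. Since it has only one class, we have the following.

**Property 1 (One release for all parameters)** An $r$-homogeneous anonymization is k-anonymous for every $k\le n$. It is l-diverse for every $l$ and every labeling that is feasible for $l$.

Let $\mathsf D(\Delta,r)$ be the least number such that every graph of maximum degree at most $\Delta$ has an $r$-homogeneous anonymization of degree at most $\mathsf D(\Delta,r)$. Define $\mathsf S(\Delta,r)$ in the same way for the stretch on connected graphs. The problem is to decide whether these numbers are finite and, if so, how fast they grow.

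## 3 Related work

The k-anonymity and l-diversity models originate in relational data [19, 16]. Zhou and Pei [22] carried them over to neighborhoods, proved NP-hardness, and gave greedy algorithms. Chester et al. [5] proved further hardness results. Degree anonymity, which is weaker, was introduced by Liu and Terzi [15] and analyzed in terms of the maximum degree by Hartung et al. [12]. Romanini et al. [18] studied how often neighborhoods are unique. De Jong et al. studied larger radii [7], compared anonymity measures [8], and designed heuristics that delete edges [6].

The closest general construction comes from the k-automorphism model of Zou et al. [23]. When $k$ divides $n$, copying each edge along a permutation whose cycles have length $k$ gives a k-anonymous graph with at most $(k-1)|E|$ new edges. This bound and the complete-graph bound of [22] are both quadratic in $n$ for a connected network with $k=n$. Theorem 1 gives a linear bound for fixed $\Delta$. We know of no earlier bound on the cost per vertex that is independent of both $k$ and $n$, and of no earlier lower bound that is superpolynomial in $\Delta$.

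In graph theory, 1-homogeneous graphs are called graphs with constant link. The classical question is which graphs can be the link [3, 4], and free products of groups are a known source of examples [20]. Benjamini and Ellis [1, 2] studied graphs with a prescribed $r$-ball. In that literature the ball is given. Here the ball may be chosen, but a spanning subgraph is given.

We borrow several ideas. The switching in Sect. 4.2 adapts the Erdős–Sachs construction of graphs of large girth [9]. Obtaining many groups of nilpotency class two from bilinear maps goes back to Higman [14]. The pattern count in Sect. 5 is in the spirit of bounds for induced-universal graphs [17]. Sampling a family that defeats every small candidate graph at once follows Hatami and Hatami [13].

## 4 A complete anonymity method

The method overlays $G$ with small graphs, called *pieces*. We first choose the pieces so that every vertex plays the same multiset of roles. We then move them slightly so that they do not interfere.

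Fix $\Delta\ge2$ and $r\ge1$, and let $G$ have maximum degree at most $\Delta$. Every $r$-ball has at most $b=1+\Delta+\dots+\Delta^r\le2\Delta^r$ vertices. Let $\mathcal F$ contain one graph from each isomorphism class of graphs with between 1 and $b$ vertices and maximum degree at most $\Delta$. Then $|\mathcal F|\le b\,2^{b(b-1)/2}$. Put
$$\lambda=b3^b+1,\qquad d=\lambda b\Delta|\mathcal F|,\qquad g=4r+2,\qquad Q=d^{\,g+1}.$$

The *type* $\tau(F,v)$ of a vertex $v$ in a graph $F$ is the isomorphism class of $B_r(F,v)$. We add types formally, so that a sum with non-negative coefficients is a multiset of types. Write $\tau(F)=\sum_{v\in V(F)}\tau(F,v)$. The multiset that every vertex will receive is
$$M=\lambda\sum_{F\in\mathcal F}\tau(F).$$

### 4.1 Neighborhood decomposition and balancing

We first express $G$ as a signed sum of small induced subgraphs.

**Lemma 1 (Local inclusion–exclusion)** There are integers $c(S)$, indexed by the non-empty sets $S\subseteq V$, such that $c(S)=0$ unless $S$ lies in an $r$-ball of $G$, and such that for every vertex $v$,
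$$\sum_{S\ni v}|c(S)|\le b3^b\qquad\text{and}\qquad\sum_{S\ni v}c(S)\,\tau(G[S],v)=\tau(G,v).$$

*Proof* Let $\mathcal U$ be the family of non-empty sets that lie in some $r$-ball, and put
$$c(S)=\sum_{U\in\mathcal U,\ U\supseteq S}(-1)^{|U\setminus S|}.$$
At most $b$ balls contain $v$, and each contains at most $3^b$ pairs $S\subseteq U$. This gives the inequality.

Let $W$ be the vertex set of $B_r(G,v)$. For $U\ni v$, put
$$\psi(U)=\sum_{S:\ v\in S\subseteq U}(-1)^{|U\setminus S|}\,\tau(G[S],v).$$
The type $\tau(G[S],v)$ depends only on $S\cap W$. If $U$ contains a vertex $w\notin W$, the terms for $S$ and $S\cup\{w\}$ therefore cancel, and $\psi(U)=0$. By Möbius inversion,
$$\sum_{S\ni v}c(S)\tau(G[S],v)=\sum_{U\in\mathcal U,\ U\ni v}\psi(U)=\sum_{U:\ v\in U\subseteq W}\psi(U)=\tau(G[W],v)=\tau(G,v).\qquad\square$$

A *piece* is a copy of a member of $\mathcal F$, and different pieces are disjoint. The vertices of the pieces are called *slots*. The type $\tau(s)$ of a slot $s$ is its type in its own piece. A *placement* is a map $\pi$ from the slots to $V$, not necessarily injective on a piece. It is *balanced* if
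$$\tau(G,v)+\sum_{s:\ \pi(s)=v}\tau(s)=M\qquad\text{for every }v\in V.\tag{1}$$

**Lemma 2 (Balancing)** There is a family of pieces with a balanced placement $\pi_0$ that maps each piece into an $r$-ball of $G$.

*Proof* For each $S$ with $c(S)\ne0$, fix a cyclic permutation $\sigma$ of $S$. For $0\le j<|S|$, a piece of kind $(S,j)$ is a copy of $G[S]$ in which the copy of $u$ is placed at $\sigma^j(u)$. Take $|c(S)|$ pieces of kind $(S,j)$ for each $j\ge1$, and $|c(S)|-c(S)\ge0$ pieces of kind $(S,0)$.

From these pieces, a vertex $v\in S$ receives slots of total type
$$|c(S)|\,\tau(G[S])-c(S)\,\tau(G[S],v).$$
By Lemma 1, the left side of (1) is now
$$\sum_{S\ni v}|c(S)|\,\tau(G[S])=\sum_{F\in\mathcal F}a_{v,F}\,\tau(F),$$
where the $a_{v,F}$ are integers with $0\le a_{v,F}<\lambda$. For each $v$ and $F$, add $\lambda-a_{v,F}$ copies of $F$ with all their slots placed at $v$. $\square$

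### 4.2 Separating the pieces

Given a placement $\pi$, form a multigraph $I_\pi$ from $G$ as follows. Add one node for each piece $P$, and for each slot $s$ of $P$ add an edge from $P$ to $\pi(s)$. If $\pi$ is balanced, then $I_\pi$ has maximum degree at most $d$. A cycle of $I_\pi$ is *bad* if it contains a piece node and has length at most $g$. Two parallel edges count as a cycle of length 2.

**Lemma 3 (Switching)** Let $V$ be partitioned into cells of at least $Q$ vertices each. Any balanced placement can be turned into a balanced placement without bad cycles, keeping every slot in its cell.

*Proof* Let $j$ be the least length of a bad cycle. Take such a cycle and an edge $Pu$ on it that belongs to a slot $s$. Fewer than $Q$ nodes of $I_\pi$ are within distance $g$ of $u$. So the cell of $u$ contains a vertex $u'$ at distance more than $g$ from $u$.

The coefficient of $\tau(s)$ in $M$ is at least $\lambda\ge2$. By (1), some slot $s'$ of that type is placed at $u'$. Let $P'$ be its piece, and note that $P'\ne P$. Exchange the positions of $s$ and $s'$. This preserves (1) and replaces the edges $Pu$, $P'u'$ by $Pu'$, $P'u$.

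Before the exchange, $P$ and $u'$ were at distance at least $g$, and so were $P'$ and $u$. A cycle containing exactly one new edge therefore has length more than $g$.

A cycle containing both new edges consists of these edges and two paths of old edges. If one path joins $u$ to $u'$, the cycle again has length more than $g$. Otherwise the paths join $P$ to $u$ and $P'$ to $u'$. Each path, with the corresponding removed edge, was a cycle through a piece node and so had length at least $j$. The new cycle then has length at least $2j$.

Thus the exchange destroys a bad cycle of length $j$ and creates none of length at most $j$. Repeating it removes the bad cycles of lengths $2,3,\dots,g$ in turn. $\square$

**Lemma 4 (Free overlay)** Let $\pi$ be a balanced placement without bad cycles. Let $G'$ be the union of $G$ and the images of the pieces. Then $G'$ is a simple $r$-homogeneous graph of degree at most $d$.

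*Proof* Since there is no bad cycle of length 2, $\pi$ is injective on each piece. Regard $G'$ at first as a multigraph. By *layers* we mean the connected components of $G$ and of the images of the individual pieces.

*Every cycle of $G'$ of length at most $2r+1$ lies in one layer.* Suppose not. Cut the cycle into maximal arcs whose edges all come from $G$ or all come from one piece. There are at least two arcs. Replace each arc that comes from a piece $P$, with ends $x\ne y$, by the path $x,P,y$. The result is a closed walk in $I_\pi$ of length at most $g$. It uses such an edge $xP$ exactly once, because the other arc at $x$ does not come from $P$. So it contains a cycle through $xP$, and this cycle is bad, a contradiction.

In particular $G'$ is simple and the layers are edge-disjoint. By (1), all degrees are at most $d$.

Next we unfold $G'$ at a vertex $v$. Start with a vertex $\hat v$ over $v$, and attach to it a fresh copy of every layer containing $v$. Whenever a vertex $\hat w$ over $w$ is created in a copy of a layer $\Lambda$, attach to it fresh copies of all other layers containing $w$. Continue indefinitely and call the result $T$. The projection from $T$ to $G'$ is bijective on the edges at each vertex, so walks lift uniquely.

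A cycle lying in one layer lifts to a closed walk. A closed walk that is neither a cycle nor a single backtrack splits into shorter closed walks. By induction, every closed walk of length at most $2r+1$ lifts to a closed walk. It follows that the projection maps $B_r(T,\hat v)$ isomorphically onto $B_r(G',v)$. Indeed, it is onto by lifting paths. Two vertices with the same image, or an edge that does not lift into the ball, would give a closed walk of length at most $2r+1$ whose lift is not closed.

It remains to show that $B_r(T,\hat v)$ does not depend on $v$. For $\hat w$ created in a copy of $\Lambda$, let $T_{\hat w}$ be the branch of $T$ that hangs from $\hat w$. We claim that, for $j\le r$, the type of $B_j(T_{\hat w},\hat w)$ is determined by $M$, $j$ and the type of $B_j(\Lambda,w)$.

This is trivial for $j=0$. For $j\ge1$, the ball is built from the balls $B_j(\Lambda',w)$ with $\Lambda'\ne\Lambda$, glued at their roots. By (1), their multiset is obtained by truncating the members of $M$ to radius $j$ and removing one copy of $B_j(\Lambda,w)$. From each vertex $x$ at distance $i\ge1$ from $w$ in $B_j(\Lambda',w)$ hangs the ball $B_{j-i}(T_{\hat x},\hat x)$. By induction this is determined by $B_{j-i}(\Lambda',x)$, which can be read off from $B_j(\Lambda',w)$. The claim follows.

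The same description applies at $\hat v$, with no member of $M$ removed. So $B_r(T,\hat v)$ depends only on $M$. $\square$

### 4.3 Anonymizing a social network

**Algorithm 1** Anonymizing a social network to achieve $r$-homogeneity.

*Input:* a graph $G$ of maximum degree at most $\Delta$, and a radius $r$.

1. If $n<Q$, output the complete graph on $V$ and stop.
2. If $G$ is disconnected, let $V$ be the only cell. Otherwise choose a maximal set of centers at pairwise distances more than $2Q$, and assign every vertex to the cell of a nearest center.
3. Construct the pieces and the placement $\pi_0$ of Lemma 2.
4. Remove all bad cycles by the exchanges of Lemma 3.
5. Output the union of $G$ and the images of the pieces.

**Theorem 1 (Saturation)** Let $\Delta\ge2$ and $r\ge1$. For every graph of maximum degree at most $\Delta$, Algorithm 1 outputs an $r$-homogeneous anonymization of degree $2^{O(r\Delta^{2r})}$. If the graph is connected, the stretch is also $2^{O(r\Delta^{2r})}$. The implied constants are absolute. For fixed $\Delta$ and $r$, the running time is polynomial in $n$.

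*Proof* We have $d=2^{b^2/2+O(b)}$ and $Q=2^{O(r\Delta^{2r})}$. If $n<Q$, the degree and the stretch are less than $Q$.

Let $n\ge Q$. In the connected case, each cell contains all vertices within distance $Q$ of its center, and so has at least $Q$ vertices. In both cases Lemmas 2–4 give an $r$-homogeneous anonymization of degree at most $d$.

In the connected case, each cell also lies within distance $2Q$ of its center. Hence every slot ends within distance $4Q$ of its position under $\pi_0$. Under $\pi_0$, two slots of a piece are within distance $2r$. So the stretch is at most $8Q+2r$.

For fixed $\Delta$ and $r$, the multigraph $I_\pi$ has $O(n)$ nodes and bounded degree, and thus $O(n)$ cycles of each length up to $g$. Step 4 therefore makes $O(n)$ exchanges. Each exchange, and each of the other steps, takes polynomial time. $\square$

## 5 A lower bound for l-diversity

We construct networks in which a random pattern can be seen from two families of cliques. Edges that hide the pattern from one family expose it to the other, so further edges are needed, and this repeats until the degree is large.

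Fix $l\ge2$. Let $L$ be the least positive integer with $2^L\ge4(L+1)^2\sqrt l$, so that $L=O(\log l)$. Put
$$K=L+1,\qquad W=4K^2\sqrt l,\qquad m=512K^5,\qquad\rho=\sqrt{2mK}.$$
Let $C=\{0,e_1,\dots,e_L\}\subseteq\mathbb F_2^L$, where the $e_i$ are the unit vectors. Thus $|C|=K$.

### 5.1 Twisted networks

A *twist* is an $m\times m$ matrix $\beta$ with entries in $C$. For $x,y\in\mathbb F_2^m$, write $\beta(x,y)=\sum_{p,q}x_py_q\beta_{pq}$. Let $\Gamma_\beta$ be the group on $\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2^L$ with product
$$(x,y,z)(x',y',z')=\bigl(x+x',\ y+y',\ z+z'+\beta(x',y)\bigr).$$
Let $X_p$ and $Y_q$ be the unit vectors of the first and second factors, and let $Z_z=(0,0,z)$. All these elements square to the identity. The $X_p$ commute with each other, as do the $Y_q$. The $Z_z$ are central, and
$$Y_qX_p=X_pY_qZ_{\beta_{pq}}.\tag{2}$$

Let $G_\beta$ be the Cayley graph that joins each $a\in\Gamma_\beta$ to the elements
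$$aX_pY_q,\qquad aY_qX_p,\qquad aX_pX_{p'}\ (p\ne p'),\qquad aY_qY_{q'}\ (q\ne q').$$
Its degree is at most $3m^2-m$. For every $w\in\Gamma_\beta$, the sets $\{wX_p\}_{p}$ and $\{wY_q\}_{q}$ are cliques.

### 5.2 What a small neighborhood can encode

Let $H$ be a graph. Choose maps $\varphi,\psi:\{1,\dots,m\}\to V(H)\cup\{\bot\}$. Form the 0/1 matrix whose $(p,q)$ entry is 1 exactly when $\varphi(p)$ and $\psi(q)$ are adjacent vertices of $H$. Divide each non-zero row by its sum. The resulting matrices, and their transposes, are the *patterns* of $H$.

For $e\in C$, let $\xi_e$ be the matrix with entries $\xi_e(p,q)=\mathbf 1[\beta_{pq}=e]-1/K$. We say that $H$ *fits* $\beta$ if
$$|\langle R,\xi_e\rangle|>\rho\,\|R\|$$
for some pattern $R$ of $H$ and some $e\in C$. Here we use the Frobenius inner product and norm.

**Lemma 5 (Random twists)** If $H$ has at most $W$ vertices, then it fits a uniformly random twist with probability at most $\exp(-mK)$.

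*Proof* Since $W+1\le2^K$, there are at most $2\cdot4^{mK}$ patterns. For fixed $R$ and $e$, Hoeffding's inequality [11] bounds the probability of the displayed event by $2\exp(-2\rho^2)=2\exp(-4mK)$. The total is at most $4K\,4^{mK}\exp(-4mK)\le\exp(-mK)$. $\square$

Let $G'$ be any graph containing $G_\beta$ as a subgraph. It may have additional vertices. We write $\sim$ for adjacency in $G'$. A vertex of $\Gamma_\beta$ is *plain* if its 1-ball in $G'$ has at most $W$ vertices and does not fit $\beta$.

**Lemma 6 (Cliques of plain vertices)** Let $v_1,\dots,v_m\in\Gamma_\beta$ form a clique in $G'$, and suppose that $t$ of them are not plain. Let $u_1,\dots,u_m$ be any vertices, and let $N(p,q)=\mathbf 1[u_p\sim v_q]$. Then for every $e\in C$, both $|\langle N,\xi_e\rangle|$ and $|\langle N^{\mathsf T},\xi_e\rangle|$ are at most $\rho m+tm$.

*Proof* Replace the columns of the non-plain vertices by zeros. This changes either inner product by at most $tm$. Call the new matrix $N_0$, and let $d_p$ be its row sums. For each plain $v_j$, define
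$$R_j(p,q)=N_0(p,j)\,N_0(p,q)/d_p,$$
with the value 0 when $d_p=0$.

This matrix is a pattern of $B_1(G',v_j)$. To see this, let $\varphi(p)=u_p$ if $u_p\sim v_j$, let $\psi(q)=v_q$ if $v_q$ is plain, and use $\bot$ in the remaining cases. Every $v_q$ lies in the ball because the $v_q$ form a clique.

We have $\sum_jR_j=N_0$. Each non-zero row of $N_0$ contributes exactly 1 to $\sum_j\|R_j\|^2$, so this sum is at most $m$. By the Cauchy–Schwarz inequality, $\sum_j\|R_j\|\le m$. As the ball of a plain vertex does not fit $\beta$,
$$|\langle N_0,\xi_e\rangle|\le\sum_j\rho\|R_j\|\le\rho m.$$
The same argument applies to the transposes. $\square$

**Lemma 7 (Propagation)** Let $\theta$ be the fraction of vertices of $\Gamma_\beta$ that are not plain. The average degree in $G'$ of the vertices of $\Gamma_\beta$ is at least
$$m^2\,2^L\left(\tfrac34-4K^2\theta\right).$$

*Proof* For $z\in\mathbb F_2^L$ and a uniformly random $a\in\Gamma_\beta$, define
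$$A_z(p,q)=\Pr[a\sim aX_pY_qZ_z],\qquad A'_z(p,q)=\Pr[a\sim aY_qX_pZ_z].$$
Let $\mu_z$ and $\mu'_z$ be the average entries of these matrices. Since $G'$ contains $G_\beta$, we have $\mu_0=1$.

Substitute $a=wX_pZ_z$ in the first definition and $a=wY_qZ_z$ in the second. For a uniformly random $w$, this gives
$$A_z(p,q)=\Pr[wX_pZ_z\sim wY_q],\qquad A'_z(p,q)=\Pr[wY_qZ_z\sim wX_p].$$
So $A_z$ is an average of matrices $N$ as in Lemma 6, for the cliques $\{wY_q\}_q$. Likewise $A'_z$ is an average of matrices $N^{\mathsf T}$, for the cliques $\{wX_p\}_p$. On average each of these cliques has $\theta m$ non-plain vertices.

Put $\eta=K(\rho/m+\theta)$. Multiplying the averaged bound of Lemma 6 by $K/m^2$, we obtain, for all $z$ and all $e\in C$,
$$\Bigl|\frac K{m^2}\sum_{\beta_{pq}=e}A_z(p,q)-\mu_z\Bigr|\le\eta,\qquad\Bigl|\frac K{m^2}\sum_{\beta_{pq}=e}A'_z(p,q)-\mu'_z\Bigr|\le\eta.$$

By (2), $A'_z(p,q)=A_{z+e}(p,q)$ whenever $\beta_{pq}=e$. Hence $|\mu'_z-\mu_{z+e}|\le2\eta$ for every $e\in C$. Taking $e=0$ and $e=e_i$ gives
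$$|\mu_z-\mu_{z+e_i}|\le4\eta.$$
Every $z$ is a sum of at most $L$ unit vectors, and $\rho/m=1/(16K^2)$. Therefore
$$\mu_z\ge1-4L\eta\ge\tfrac34-4K^2\theta.$$
The elements $X_pY_qZ_z$ are all distinct, so the average degree is at least $m^2\sum_z\mu_z$. $\square$

### 5.3 The cost of l-diversity

**Theorem 2 (Cost of l-diversity)** For every $l\ge2$, there is a connected graph $G_l$ of maximum degree $O(\log^{10}l)$, with its vertices divided into $l$ parts of equal size, that has the following property. Let $G'$ contain $G_l$ as a subgraph, possibly with additional vertices. Suppose that each isomorphism type of 1-ball of $G'$ occurs equally often in all $l$ parts. Then the average degree in $G'$ of the vertices of $G_l$ is at least $\sqrt l/16$.

In particular, if part $i$ carries the sensitive label $i$, every l-diverse anonymization of $G_l$ has average degree at least $\sqrt l/16$.

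*Proof* Put $\gamma=1/(32K^2)$, and choose twists $\beta^1,\dots,\beta^l$ independently and uniformly. By Lemma 5, a given graph with at most $W$ vertices fits at least $\gamma l$ of them with probability at most
$$2^l\exp(-mK\gamma l)=2^l\exp(-16K^4l).$$
Up to isomorphism there are at most $2^{W^2}=2^{16K^4l}$ such graphs. The product of these two bounds is less than 1. We may therefore fix the twists so that every graph with at most $W$ vertices fits fewer than $\gamma l$ of them.

Take the disjoint union of $G_{\beta^1},\dots,G_{\beta^l}$, and let these be the parts. To make it connected, add the edges of a path through all vertices. This is $G_l$. Its maximum degree is at most $3m^2=O(\log^{10}l)$.

Let $G'$ be as in the statement, and suppose the average degree is less than $\sqrt l/16$. Let $\theta_i$ be the fraction of part $i$ that is not plain with respect to $\beta^i$.

A vertex whose 1-ball has more than $W$ vertices has degree more than $W/2=2K^2\sqrt l$. By Markov's inequality, such vertices form less than a $\gamma$ fraction of $G_l$. Now take a type $H$ of 1-ball with at most $W$ vertices. The vertices of $G_l$ with this type are spread equally over the parts, so at most a $\gamma$ fraction of them lie in a part whose twist $H$ fits.

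The mean of the $\theta_i$ is thus at most $2\gamma=1/(16K^2)$. Averaging Lemma 7 over the parts, the average degree is at least $m^22^L/2\ge W>\sqrt l$. This is a contradiction.

Finally, there are exactly $l$ labels. In an l-diverse anonymization each of them must therefore fill exactly a $1/l$ fraction of every class, which is the hypothesis above. $\square$

## 6 The saturation level

**Theorem 3 (Cost of complete anonymity)** There are absolute constants $c>0$ and $x_0$ with the following property. Let $\Delta\ge3$, $r\ge1$ and $\Delta^r\ge x_0$. For every sufficiently large $n$, there is a connected $n$-vertex graph of maximum degree at most $\Delta$, all of whose $r$-homogeneous anonymizations have degree and stretch at least $2^{\Delta^{r/200}}$. For $r=1$, the bound may be taken to be $2^{c\Delta^{1/10}}$.

*Proof* A 1-homogeneous graph containing $G_l$ satisfies the hypothesis of Theorem 2, so its degree is at least $\sqrt l/16$. Choosing $l$ as large as the degree bound permits gives a constant $c_0>0$ with the following property.

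(∗) For every large $\Delta_0$, there is a connected graph $G_0$ of maximum degree at most $\Delta_0$ such that every 1-homogeneous graph containing $G_0$ has degree at least $2^{c_0\Delta_0^{1/10}}$.

We first construct a connected graph $G^*$ of maximum degree at most $\Delta$ such that every $r$-homogeneous graph containing $G^*$ has the claimed degree.

If $r\le5$, then $\Delta$ is large. Take $G^*=G_0$ with $\Delta_0=\Delta-1$. Both claimed bounds follow from (∗).

If $r\ge6$, put
$$h=\lfloor(r-2)/4\rfloor,\qquad s=2h+1,\qquad\Delta_0=(\Delta-1)^h.$$
Then $2s\le r$ and $h\ge r/9$, so $\Delta_0\ge\Delta^{r/18}$. Replace each vertex $v$ of $G_0$ by a complete $(\Delta-1)$-ary tree of depth $h$ rooted at $v$. Replace each edge $uv$ by an edge between a leaf of the tree of $u$ and a leaf of the tree of $v$, using each leaf at most once. This defines $G^*$. Vertices that are adjacent in $G_0$ are within distance $s$ in $G^*$.

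Let $G'$ be an $r$-homogeneous graph of degree $d'$ containing $G^*$. Its $s$-th power, which joins all pairs at distance at most $s$, contains $G_0$ and has degree at most $(d')^{s+1}$. The 1-ball of a vertex in this power is determined by its $2s$-ball in $G'$, so the power is 1-homogeneous. By (∗),
$$\log d'\ \ge\ \frac{c_0\Delta_0^{1/10}}{s+1}\ \ge\ \frac{c_0\Delta^{r/180}}{r}\ \ge\ \Delta^{r/200}.$$
The last step holds because $r\le\log(\Delta^r)$ and $\Delta^r$ is large.

Let $d_0$ be the claimed bound, rounded up. In both cases $G^*$ has a vertex of degree less than $\Delta$. Attach to it a path with at least $d_0$ new vertices, so that the total number of vertices is $n$. Every $r$-homogeneous anonymization of the resulting graph is regular of degree at least $d_0$. If its stretch were $t<d_0$, the free end of the path would have at most $t$ neighbors. So the stretch is at least $d_0$ as well. $\square$

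Theorems 1 and 3 together answer our question.

**Corollary 1 (Saturation level)** For $\Delta\ge3$ and large $\Delta^r$, both $\mathsf D(\Delta,r)$ and $\mathsf S(\Delta,r)$ are $2^{\Delta^{\Theta(r)}}$. For $r=1$ and large $\Delta$, both lie between $2^{\Omega(\Delta^{1/10})}$ and $2^{O(\Delta^2)}$.

**Corollary 2 (Cost per vertex)** On networks of maximum degree at most $\Delta$, k-anonymity and l-diversity, whenever feasible, can be achieved with $2^{O(\Delta^2)}$ added edges per vertex, independently of $k$, $l$ and $n$. For large $\Delta$ and all $k$ sufficiently large in terms of $\Delta$, some such network needs $2^{\Omega(\Delta^{1/10})}$ added edges per vertex to become k-anonymous.

*Proof* The upper bound follows from Theorem 1 and Property 1. For the lower bound, apply Theorem 3 with $r=1$ and $n=k$. A k-anonymous graph on $k$ vertices is 1-homogeneous. $\square$

Saturation depends on the adversary having a bounded view. A k-automorphic graph [23] on $k$ vertices is vertex-transitive, and hence $r$-homogeneous for every $r$. By Theorem 3, the worst-case cost per vertex of k-automorphism is unbounded as $k$ grows, even for networks of maximum degree 3.

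## 7 Discussion and conclusions

In a network of bounded degree, hiding among everybody has a price per vertex that does not depend on how many people there are. The same release changes all distances in a connected network by at most a bounded factor. In the worst case, however, both bounds must be exponential in a power of the degree, so no anonymization method based on adding edges can guarantee polynomial ones for all $k$.

These are worst-case results with very large constants, and we report no experiments. Algorithm 1 is not meant for networks with hubs, and the networks of Sect. 5 are not models of real social data. As in [22], anonymity is measured only against the stated neighborhood knowledge.

We have not determined the power of $\Delta$ in $\log\mathsf D(\Delta,1)$, which lies between $1/10$ and $2$. Lowering the upper bound will need a different kind of method. For $r=1$ and $n\ge Q$, Algorithm 1 has degree $2^{\Delta^2/2+O(\Delta)}$ and keeps every neighborhood component of $G$ as a neighborhood component. This is nearly optimal among methods with that property. If $G$ contains, as separate components, the cones over all connected graphs on $\Delta$ vertices, the common neighborhood must have all those graphs as components, and there are $2^{\Delta^2/2-O(\Delta\log\Delta)}$ of them [10]. It also remains open whether the $\sqrt l$ in Theorem 2 can be raised to $l^{1-o(1)}$.
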